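# Seeding Portal Nodes without Observing the Network: A Sharp Worst-Case Guarantee under Nonnegative Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Influential users (portal nodes) of a social network are sought mainly as seeds for a campaign. We study how well seeds can be chosen in a network autoregression with $N$ users, when only their responses over $T$ periods are observed. We assume that the network effects are nonnegative, that those received by any user sum to at most $\rho<1$, and that the errors are independent and sub-Gaussian with comparable variances. Otherwise the network is unknown and arbitrary, the portal nodes need not be sparse, and the model need not be identified. We rank users by their order of entry in a Lasso regression of the average response on the individual responses. If the portal nodes share a common error variance, then for all $k$ simultaneously the top $k$ users attain nearly the fraction $1-\rho_{\mathcal M}$ of the best possible effect of $k$ seeds, up to an additive error of order $k(\log N/T+1/N)$. Here $\rho_{\mathcal M}\le\rho$ is the largest total effect received by a portal node. We prove that no rule based on the responses guarantees a larger fraction, even with infinitely many periods, and that the order of the additive error is optimal for $k\log N\le T\le N^{1/3}$. For fixed $k$ and $T=o(N)$, knowing the network improves the worst-case fraction by less than a factor of two.

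**KEY WORDS:** Influence Maximization; Lasso; Maximum Principle; Network Autoregression; Portal Nodes.

## 1. INTRODUCTION

A platform that promotes a product can stimulate only a few of its users directly, and relies on the network to reach the others. The value of a seed is the total activity that it induces, through its followers, their followers, and so on. In linear models this value is a Katz–Bonacich centrality (Bonacich, 1987). The choice of seeds is well understood when the links and their strengths are given (Kempe et al., 2003; Ballester et al., 2006; Galeotti et al., 2020). In practice the strengths are rarely known, and often the links are not known either.

One line of research estimates who is influential. Zhu et al. (2019) introduce a network autoregression model (NAM) with a separate influential power for each user, and call the users with nonzero power *portal nodes*. They prove that a marginal screening statistic retains all portal nodes, given the network, eigenvalue bounds and a long enough panel. Peng (2019) uses a known network, sparsity and instruments for a similar purpose. Without network data, Brownlees and Mesters (2021), Kapetanios et al. (2021) and Ditzen and Ravazzolo (2022) detect dominant units that stand apart from the rest of a panel. Roddenberry and Segarra (2021) recover eigenvector centrality rankings of undirected networks.

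Another line studies seeding under limited information. Eckles et al. (2019) query the network, Ata et al. (2018) exploit observed covariates, and Wang et al. (2026) run experiments. Closest in spirit is the work of Zhang et al. (2021), who show for cascade models that good seeds can be found even where the network cannot be learned. Their data record the initiators and the timing of each cascade, and the number of cascades is polynomial in the network size.

The responses in a NAM carry no such record. They are determined simultaneously, and the shocks behind them are not seen. As we show, models with different best seeds can then generate exactly the same distribution. It is therefore unclear whether such data can support any seeding guarantee that holds over all networks.

This article shows that they can, and determines how much. We assume nonnegative effects with row sums at most $\rho<1$, and independent sub-Gaussian errors with comparable variances. The method is to regress the average response on all individual responses by the Lasso, and to rank the users as they enter with a positive coefficient. Let $\Gamma_k^*$ be the effect of the best $k$ seeds on the average response. For equal error variances, the top $k$ users attain nearly $(1-\rho)\Gamma_k^*$ once $\Gamma_k^*$ is large relative to $k(\log N/T+1/N)$. In fact $\rho$ can be replaced by the largest row sum among the portal nodes, so almost nothing is lost when they do not influence each other. Two lower bounds complete the result. More periods never improve the worst-case fraction $1-\rho$. For $k\log N\le T\le N^{1/3}$, no positive fraction can be guaranteed when $\Gamma_k^*$ is a small multiple of $k\log N/T$.

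Selection results for the Lasso (Tibshirani, 1996) usually need an irrepresentable condition (Zhao and Yu, 2006), and false variables can enter early on its path (Su et al., 2017). Here we impose no condition on the covariance of the responses beyond the model itself. We use instead two maximum principles, one along the links and one against them. To our knowledge, this property of the Lasso is new.

Section 2 presents the model, the ranking and its guarantee. Section 3 gives the lower bounds. Section 4 works out three examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. PORTAL NODES SEEDING

### 2.1. Model and Notations

Let $W=(w_{ij})\in\mathbb R^{N\times N}$, $N\ge2$, be a nonnegative matrix with zero diagonal, where $w_{ij}>0$ means that $i$ follows $j$. The leading case is a row-normalized adjacency matrix. The responses obey

$$Y_{it}=\alpha_i+\sum_{j=1}^N d_jw_{ij}Y_{jt}+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T, \tag{2.1}$$

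where $\alpha_i$ is an arbitrary fixed effect and $d_j$ is the influential power of node $j$. The portal nodes form the set $\mathcal M=\{j:d_j\ne0\}$. Only the vectors $Y_t=(Y_{1t},\dots,Y_{Nt})^\top$ are observed.

Write $B=W\mathrm{diag}(d_1,\dots,d_N)$ and $S=I-B$, and let $\rho_i=\sum_jB_{ij}$ be the total effect received by node $i$. Condition (C2) below makes $S$ invertible, so that $Y_t=S^{-1}(\alpha+\mathcal E_t)$ with $\mathcal E_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$. Let $V=\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2)$ collect the error variances. We use $\|\cdot\|$ for the Euclidean and operator norms, and $x^+,x^-$ for the positive and negative parts of $x$.

To seed a node is to raise its $\alpha_j$ by one unit. Put $v=N^{-1}\mathbf 1$. Seeding node $j$ raises the average response $v^\top Y_t$ by $b_j$, where

$$b=S^{-\top}v,\qquad\text{that is,}\qquad b_j=\frac1N+d_j\sum_{i=1}^Nw_{ij}b_i. \tag{2.2}$$

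We call $b_j$ the *total influence* of $j$. It equals $1/N$ for a non-portal node. The effect of a seed set $\mathcal A$, and the best effect of $k$ seeds, are

$$\Gamma(\mathcal A)=\sum_{j\in\mathcal A}b_j,\qquad \Gamma_k^*=\max_{|\mathcal A|=k}\Gamma(\mathcal A).$$

**Remark 1.** The model of Zhu et al. (2019) also has a term $Z_{it}^\top\gamma$. Covariates that are constant over time are absorbed in $\alpha_i$. Covariates that are i.i.d. over nodes and periods, as in their screening theory, are absorbed in $\alpha_i+\varepsilon_{it}$. Lagged responses are not covered by (2.1).

### 2.2. Portal Nodes Ranking

Let $\widehat\Sigma$ be the centered sample covariance matrix of $Y_1,\dots,Y_T$, with divisor $T$. Fix $\theta\in(0,1]$. For $\lambda>0$, let $\widehat p(\lambda)$ be any minimizer of

$$\frac12(v-p)^\top\widehat\Sigma(v-p)+\lambda J(p),\qquad J(p)=\sum_j\big(p_j^++\theta p_j^-\big). \tag{2.3}$$

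This is the Lasso regression, with an intercept, of $v^\top Y_t$ on $Y_t$. The ordinary Lasso has $\theta=1$, and a smaller $\theta$ penalizes negative coefficients more lightly.

Fix $\delta\in(0,1/3)$ and the grid $\Lambda=\{(1+\delta)^l:l\in\mathbb Z\}$. The ranking measure of node $j$ is

$$\widehat R_j=\max\{\lambda\in\Lambda:\widehat p_j(\lambda)>0\}, \tag{2.4}$$

with $\widehat R_j=0$ if there is no such $\lambda$. It is finite, because $\widehat p(\lambda)=0$ for $\lambda>\|\widehat\Sigma v\|_\infty/\theta$. Entry points on the Lasso path are a familiar measure of importance; see Barber and Candès (2015). Let $\widehat{\mathcal A}_k$ consist of the $k$ nodes with the largest $\widehat R_j$, with ties broken arbitrarily.

**Remark 2.** The case of one seed explains why a regression can reveal influence. Let $V=I$, and let $c_j=\mathrm{cov}(Y_{jt},v^\top Y_t)$. Then $c=S^{-1}b$, so $b=c-Bc$. If $B\ge0$ has row sums below one and $j$ maximizes $c_j$, then

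$$b_j\ge(1-\rho_j)c_j\ge(1-\rho_j)\max_lb_l.$$

For several seeds this marginal ranking fails, because it selects the followers of the first seed; see Example 3. The Lasso removes the part of the average that the earlier seeds explain.

### 2.3. Seeding Optimality Property

We need two conditions.

**(C1) (Sub-Gaussian Errors)** The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero and variance $\sigma_i^2\ge\sigma_0^2>0$. For some $\kappa\ge1$, $E\exp(x\varepsilon_{it})\le\exp(\kappa\sigma_0^2x^2/2)$ for all real $x$.

**(C2) (Nonnegative Stable Influence)** All $d_j\ge0$, and $\max_i\rho_i\le\rho<1$.

Condition (C1) implies $\sigma_i^2\le\kappa\sigma_0^2$. Condition (C2) holds on every row-normalized network when $0\le d_j\le\rho$, and it also permits large $d_j$ on lightly weighted links. It gives $S^{-1}=\sum_{l\ge0}B^l\ge0$ and $\sum_jb_j\le1/(1-\rho)$. The degrees, the column sums of $W$ and the size of $\mathcal M$ are unrestricted. The method uses none of $\rho,\kappa,\sigma_0$.

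The first step is deterministic. For a positive semidefinite matrix $G$, let $\mathsf L(G,\lambda)$ denote problem (2.3) with $S^{-1}GS^{-\top}$ in place of $\widehat\Sigma$. The sample problem corresponds to the centered sample covariance $\widehat G$ of the errors, and the population problem to $G=V$. With a solution $p$ we associate

$$z=S^{-\top}p,\qquad r=b-z.$$

These are the loadings on the errors of the fitted value and of the residual.

**Proposition 1.** *Assume (C2). Let $p$ solve $\mathsf L(G,\lambda)$, and suppose that*

$$\|(G-V)r\|_\infty\le\tau\lambda \tag{2.5}$$

*for some $0\le\tau\le\theta(1-\rho)$. Then $z\ge p^+$, and*

$$b_j\ge z_j+(1-\rho_j-\tau)\lambda/\sigma_j^2\quad\text{if }p_j>0, \tag{2.6}$$

$$b_j\le z_j+(1+\theta\rho_j+\tau)\lambda/\sigma_j^2\quad\text{for all }j. \tag{2.7}$$

The proof is in Appendix A.1. Inequality (2.6) bounds the influence of the selected nodes from below. Inequality (2.7) bounds that of all competitors from above. The next result verifies (2.5) in finite samples.

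**Proposition 2.** *Assume (C1)–(C2), and let $\tau\in(0,1]$. There is a constant $C_0$, depending only on $\rho,\kappa,\theta,\delta,\tau$, with the following property. If $T\ge C_0\log N$, then with probability at least $1-1/N$, (2.5) holds with $G=\widehat G$ for every $\lambda\in\Lambda$ with $\lambda\ge C_0\sigma_0^2\log N/T$ and every solution of $\mathsf L(\widehat G,\lambda)$.*

The proof is in Appendix A.2. The penalty may be as small as $\log N/T$, rather than the customary $(\log N/T)^{1/2}$, because the residual variance is itself at most $\lambda$.

The fraction of the optimum that we attain depends only on the portal nodes. Define

$$\rho_{\mathcal M}=\max_{j\in\mathcal M}\rho_j,\qquad \nu_{\mathcal M}=\frac{\min_{j\in\mathcal M}\sigma_j^2}{\max_{j\in\mathcal M}\sigma_j^2},$$

with $\rho_{\mathcal M}=0$ and $\nu_{\mathcal M}=1$ if $\mathcal M$ is empty.

**Theorem 1.** *Assume (C1)–(C2). There is a constant $C$, depending only on $\rho,\kappa,\theta,\delta$, such that the following holds for $T\ge C\log N$ and*

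$$\lambda_0=C\sigma_0^2\Big(\frac{\log N}{T}+\frac1N\Big).$$

*With probability at least $1-1/N$:*

*(a) every node with $\widehat R_j\ge\lambda_0$ is a portal node, and satisfies $\sigma_j^2b_j\ge(1-\delta)(1-\rho_{\mathcal M})\widehat R_j$;*

*(b) for all $1\le k\le N$,*

$$\Gamma(\widehat{\mathcal A}_k)\ \ge\ (1-3\delta)\,\frac{\nu_{\mathcal M}(1-\rho_{\mathcal M})}{1+\theta\rho_{\mathcal M}}\ \Gamma_k^*\ -\ 4Ck\Big(\frac{\log N}{T}+\frac1N\Big). \tag{2.8}$$

The proof is in Appendix A.3. Suppose that the portal nodes have a common error variance. For small $\delta$, the ordinary Lasso attains nearly the fraction $(1-\rho_{\mathcal M})/(1+\rho_{\mathcal M})$. Taking $\theta$ small as well brings the fraction arbitrarily close to $1-\rho_{\mathcal M}$. If $\Gamma_k^*$ is bounded away from zero and $k=o(N)$, a large multiple of $k\log N$ periods is enough. The theorem concerns the effect of the selected set, and does not assert that every portal node is found.

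**Remark 3.** The proof uses no grid value below $\lambda_0$. The grid can start at $\|\widehat\Sigma v\|_\infty/\theta$ and be cut off anywhere below $\lambda_0$, so the ranking costs a logarithmic number of Lasso fits. No determinant or matrix inverse is computed.

## 3. LIMITS OF SEEDING

### 3.1. The Best Possible Fraction

A *rule* is a possibly randomized map from $(Y_1,\dots,Y_T)$ to a set $\widehat{\mathcal A}$ of $k$ nodes. No limit is placed on its computing time. Let $\mathcal P(\rho,\nu)$ be the class of models (2.1) that satisfy (C2) and have independent centered Gaussian errors with $\sigma_i^2\in[\nu,1]$. Define

$$\phi(\rho,\nu)=\frac{\nu(1-\rho)}{\rho+\nu(1-\rho)},\qquad\text{so that}\qquad\phi(\rho,1)=1-\rho.$$

**Theorem 2.** *Fix $\rho\in(0,1)$, $\nu\in(0,1]$ and $\delta>0$.*

*(a) (Unknown Network) There is $c>0$ such that, for every $k\le cN$, every $T$ and every rule, some model in $\mathcal P(\rho,\nu)$ has*

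$$\Gamma_k^*\ge c\qquad\text{and}\qquad E\,\Gamma(\widehat{\mathcal A})\le\{\phi(\rho,\nu)+\delta\}\Gamma_k^*.$$

*This remains true if the rule is told the distribution of the responses.*

*(b) (Known Network) Fix also $k$. There is $c>0$ and, for every large $N$, a row-normalized adjacency matrix $W$ with the following property. For every $T\le cN$ and every rule, which may depend on $W$, some model in $\mathcal P(\rho,\nu)$ with this $W$ has*

$$\Gamma_k^*\ge c\qquad\text{and}\qquad E\,\Gamma(\widehat{\mathcal A})\le\{\phi(\rho^2,\nu)+\delta\}\Gamma_k^*.$$

The proof is in Appendix A.4. Part (a) uses weighted networks that have different best seeds and identical response distributions. They contain directed cycles, in contrast to the acyclic equal-variance models that Peters and Bühlmann (2014) show to be identified.

For equal variances, the constant of Theorem 1 is therefore exact for every $\rho$. For unequal variances it is exact up to a factor of at most $1/\rho$, so the variance ratio cannot be dropped. With equal variances, part (b) says that knowing the network raises the fraction to at most $1-\rho^2<2(1-\rho)$, unless $T$ is at least proportional to $N$. Both parts concern data without informative covariates or experiments, which could identify $b$ directly.

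### 3.2. The Necessary Number of Periods

We next show that the term $k\log N/T$ in (2.8) is unavoidable.

**Theorem 3.** *Fix $\rho\in(0,1)$. Let $N$ be large enough, and let $k\log N\le T\le N^{1/3}$. There is a row-normalized adjacency matrix $W$ with the following property. For every rule, which may depend on $W$, some model in $\mathcal P(\rho,1)$ with this $W$ and with $\rho_{\mathcal M}=0$ has*

$$\Gamma_k^*\ge\frac{\rho}{230}\cdot\frac{k\log N}{T}\qquad\text{and}\qquad E\,\Gamma(\widehat{\mathcal A})\le N^{-1/10}\,\Gamma_k^*.$$

The proof is in Appendix A.5. This construction and that of Theorem 2(b) use individual powers $d_j$ above one, as (C2) permits.

The three theorems together give a threshold. Define the best guaranteed fraction

$$\mathfrak R(N,T,k,g)=\sup_{\text{rules}}\ \inf\Big\{E\,\Gamma(\widehat{\mathcal A})/\Gamma_k^*:\ \text{models in }\mathcal P(\rho,1)\text{ with }\Gamma_k^*\ge g\Big\}.$$

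**Corollary 1.** *Fix $\rho\in(0,1)$. Let $N\to\infty$, and let $T,k,g$ depend on $N$, with $g\to0$ and $g/k\ge N^{-1/4}$. Then*

$$\mathfrak R(N,T,k,g)\to\begin{cases}0,&\text{if }Tg/(k\log N)\to0,\\ 1-\rho,&\text{if }Tg/(k\log N)\to\infty.\end{cases}$$

The proof is in Appendix A.6.

## 4. ANALYTICAL EXAMPLES

Conditions (C1)–(C2) are assumed in all three examples.

**Example 1. (Hub Network)** Let $W$ be row-normalized. Suppose that $\sum_iw_{ij}^2\ge c_1N^\zeta$ for each portal node, with $0<\zeta\le1$, as in Proposition 2 of Zhu et al. (2019). Since $w_{ij}\le1$, (2.2) gives $b_j\ge c_1d_jN^{\zeta-1}$. If the nonzero $d_j$ are bounded away from zero and $k\le|\mathcal M|$, the additive term in (2.8) is negligible once $T\gg N^{1-\zeta}\log N$. Their screening theorem uses $W$ and more than $N^{2-2\zeta}\log N$ periods. Its conclusion is different, namely that a larger set covers $\mathcal M$.

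**Example 2. (Power-Law Influence)** Suppose that the $j$th largest total influence is at least $c_1/(j\log N)$ for $j\le k$, where $k\le N^{1/2}$. Every node may be a portal node. Then $\Gamma_k^*\ge c_1\log(k+1)/\log N$, and the additive term is negligible once $T\gg k(\log N)^2/\log(k+1)$.

**Example 3. (One Dominant Hub)** Let $V=I$, and let $k$ portal nodes follow nobody. Each other node follows one of them, with effect $1/2$. The first portal node has $4a$ followers, and each of the others has $a\ge k$. The values of $Nc_j$ in Remark 2 are $2a+1$ for the first portal node, $a+3/2$ for its followers, and $a/2+1$ for the other portal nodes.

Even with infinite data, ranking by $c_j$ selects one portal node and $k-1$ of its followers. As $a\to\infty$ it attains the fraction $4/(k+3)$. Here $\rho_{\mathcal M}=0$ and $\Gamma_k^*\ge1/2$, so the ranking (2.4) attains nearly the full optimum when $T\gg k\log N$.

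## 5. CONCLUDING REMARKS

We have studied seeding in a NAM with nonnegative stable effects and independent sub-Gaussian errors. The findings are as follows.

- A single Lasso ranking gives a seeding guarantee for every budget. It needs no network data, sparsity, instruments or identification.
- For equal variances, its fraction $1-\rho$ is the best possible in the worst case. For fixed $k$ and $T=o(N)$, knowing the network gains less than a factor of two.
- The number of periods, of order $k\log N/\Gamma_k^*$, is necessary in the range of Theorem 3.

Three topics remain open. First, Proposition 1 applies to the long-run covariance of a model with nonnegative lag effects, whenever the sum of the coefficient matrices has row sums at most $\rho$. A counterpart of Proposition 2 is missing there. Next, the exact fraction is undetermined for unequal variances and for known networks. Lastly, (C1) excludes latent common shocks, and it would be useful to know how much of the guarantee survives them.

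## APPENDIX

### A.1. Proof of Proposition 1

Diagonal dominance has been used in place of eigenvalue conditions by Kelner et al. (2020), for learning Gaussian graphical models. Here it is applied to the factor $S$ rather than to the precision matrix.

**Lemma 1.** *Assume (C2). Let $p$ solve $\mathsf L(G,\lambda)$, and put $h=Gr$. Then:*

*(i) $-(\theta+\rho_j)\lambda\le h_j\le(1+\theta\rho_j)\lambda$ for all $j$;*

*(ii) $h_j\ge(1-\rho_j)\lambda$ if $p_j>0$, and $h_j\le-\theta(1-\rho_j)\lambda$ if $p_j<0$;*

*(iii) $r^\top Gr\le\lambda$.*

*Proof.* Optimality means that $g=S^{-1}h$ is a subgradient of $\lambda J$ at $p$. Thus $-\theta\lambda\le g_j\le\lambda$, with $g_j=\lambda$ if $p_j>0$ and $g_j=-\theta\lambda$ if $p_j<0$. Now $h_j=g_j-\sum_lB_{jl}g_l$, and the sum lies in $[-\theta\rho_j\lambda,\rho_j\lambda]$. This gives (i) and (ii). Finally,

$$r^\top Gr=(v-p)^\top g=v^\top g-\lambda J(p)\le\lambda.\qquad\square$$

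By (2.5), $|h_j-\sigma_j^2(b_j-z_j)|\le\tau\lambda$. Hence (2.6) and (2.7) follow from Lemma 1.

It remains to prove $z\ge p^+$. If $p_j<0$, then

$$\sigma_j^2(b_j-z_j)\le-\theta(1-\rho)\lambda+\tau\lambda\le0,$$

so $z_j\ge b_j>0$. Consequently $z_j<0$ implies $p_j\ge0$. Since $z=p+B^\top z$, every $j$ with $z_j<0$ satisfies

$$z_j^-=-p_j-\sum_iB_{ij}z_i\le\sum_iB_{ij}z_i^-.$$

Summing over these $j$ gives $\|z^-\|_1\le\rho\|z^-\|_1$, so $z\ge0$. Then also $z=p+B^\top z\ge p$. $\square$

### A.2. Proof of Proposition 2

We use a leave-one-variable-out comparison, in the tradition of El Karoui et al. (2013) and Javanmard and Montanari (2018). Step 1 is a restricted isometry property relative to a dictionary, as in Candès et al. (2011).

By rescaling, take $\sigma_0=1$. The grid remains geometric with ratio $1+\delta$, and $I\preceq V\preceq\kappa I$. Put

$$\eta=\tau/4,\qquad\mu=\theta(1-\rho),\qquad\lambda_1=C_0\log N/T,\qquad s=\big\lfloor(\kappa+1)/(\mu^2\lambda_1)\big\rfloor+1.$$

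Throughout, $\lambda\in\Lambda$ and $\lambda\ge\lambda_1$. Let $G^{(j)}$ be $\widehat G$ with its $j$th row and column replaced by those of $V$. It is positive semidefinite and independent of $(\varepsilon_{jt})_{t\le T}$. Let $p^{(j)}$ be the solution of $\mathsf L(G^{(j)},\lambda)$ of least Euclidean norm, and put $r^{(j)}=b-S^{-\top}p^{(j)}$.

*Step 1 (Isometry on small subspaces).* Let $e_1,\dots,e_N$ be the coordinate vectors. Call a subspace *admissible* if it is spanned by at most $2s$ of the $2N$ vectors $e_l$ and $S^{-\top}e_l$. Let $\Omega_1$ be the event that

$$|x^\top(\widehat G-V)y|\le\eta\|x\|\|y\|\quad\text{whenever }x,y\text{ lie in a common admissible subspace}. \tag{A.1}$$

For a fixed unit vector $x$, the variables $x^\top\mathcal E_t$ are independent and sub-Gaussian with variance proxy $\kappa$. Bernstein's inequality for their squares and the sub-Gaussian bound for their mean give

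$$P\{|x^\top(\widehat G-V)x|>\eta/2\}\le4\exp(-c\eta^2T/\kappa^2)$$

with an absolute constant $c>0$. The unit sphere of an admissible subspace has a $1/4$-net of at most $9^{2s}$ points. The norm of a symmetric form on the subspace is at most twice its largest absolute value on the net. These three facts are Proposition 5.16 and Lemmas 5.2 and 5.4 of Vershynin (2012). Hence

$$P(\Omega_1^c)\le4(18N)^{2s}\exp(-c\eta^2T/\kappa^2).$$

Since $T\ge C_0\log N$, we have $s\le\{1+(\kappa+1)\mu^{-2}\}T/(C_0\log N)$. Thus $P(\Omega_1^c)\le1/(2N)$ for large $C_0$.

*Step 2 (All solutions are sparse).* Work on $\Omega_1$, and let $G$ be $\widehat G$ or any $G^{(j)}$. Each principal submatrix of $G$ of order $s$ has norm at most $\kappa+1$. Suppose that a solution of $\mathsf L(G,\lambda)$ is nonzero on a set $\mathcal A$ of size $s$. By Lemma 1(ii), the Cauchy–Schwarz inequality for $G$, and Lemma 1(iii),

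$$s\mu^2\lambda^2\le\|(Gr)_{\mathcal A}\|^2\le\|G_{\mathcal A\mathcal A}\|\,r^\top Gr\le(\kappa+1)\lambda.$$

This contradicts the choice of $s$. So every solution has fewer than $s$ nonzero coordinates.

*Step 3 (The independent term).* Define

$$\xi_j=\sum_{l\ne j}\widehat G_{jl}r_l^{(j)}=\frac1T\sum_{t=1}^T\varepsilon_{jt}a_t,\qquad a_t=\sum_{l\ne j}(\varepsilon_{lt}-\bar\varepsilon_l)r_l^{(j)},$$

where $\bar\varepsilon_l$ is the time average. The second expression for $\xi_j$ uses $\sum_ta_t=0$. The $a_t$ are independent of the errors of node $j$. By Lemma 1(iii),

$$T^{-1}\sum_ta_t^2\le r^{(j)\top}G^{(j)}r^{(j)}\le\lambda.$$

Therefore $P(|\xi_j|>\eta\lambda)\le2\exp\{-\eta^2\lambda T/(2\kappa)\}$.

Let $\Omega_2$ be the event that $|\xi_j|\le\eta\lambda$ for all $j$ and all grid values $\lambda\ge\lambda_1$. The $l$th such value, $l\ge0$, is at least $\lambda_1(1+l\delta)$. With $A=\eta^2C_0\log N/(2\kappa)$, we obtain

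$$P(\Omega_2^c)\le\frac{2Ne^{-A}}{1-e^{-A\delta}}\le\frac1{2N}$$

for large $C_0$.

*Step 4 (Comparison).* Work on $\Omega_1\cap\Omega_2$. Let $p$ be any solution of $\mathsf L(\widehat G,\lambda)$, fix $j$, and put

$$u=r-r^{(j)}=S^{-\top}(p^{(j)}-p).$$

By Step 2, $u$ and $e_j$ lie in a common admissible subspace. The vectors $S^{-1}\widehat Gr$ and $S^{-1}G^{(j)}r^{(j)}$ are subgradients of $\lambda J$ at $p$ and $p^{(j)}$. Monotonicity of subgradients gives $u^\top(\widehat Gr-G^{(j)}r^{(j)})\le0$, that is,

$$u^\top\widehat Gu\le-u^\top(\widehat G-G^{(j)})r^{(j)}=-u^\top\big\{\xi_je_j+r_j^{(j)}(\widehat G-V)e_j\big\}.$$

Since $\sigma_j^2r_j^{(j)}=(G^{(j)}r^{(j)})_j$, Lemma 1(i) gives $|r_j^{(j)}|\le2\lambda$. Applying (A.1) to both sides yields $(1-\eta)\|u\|^2\le3\eta\lambda\|u\|$. As $\eta\le1/4$, it follows that $\|u\|\le4\eta\lambda\le\lambda$. Finally,

$$\big|\{(\widehat G-V)r\}_j\big|=\big|\xi_j+(\widehat G_{jj}-\sigma_j^2)r_j^{(j)}+e_j^\top(\widehat G-V)u\big|\le\eta\lambda+2\eta\lambda+\eta\lambda=\tau\lambda.\qquad\square$$

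### A.3. Proof of Theorem 1

Take $\sigma_0=1$, $\tau=\delta\theta(1-\rho)$ and $C=\max\{C_0,2\kappa/(1-\rho)\}$. Work on the event of Proposition 2. Let $\lambda\ge\lambda_0$ be a grid value, and write $p=\widehat p(\lambda)$. By Proposition 1,

$$b_j\ge p_j+(1-\delta)(1-\rho_j)\lambda/\sigma_j^2\qquad\text{if }p_j>0. \tag{A.2}$$

The right side exceeds $1/N$ by the choice of $C$. So such a node is a portal node, and $\rho_j\le\rho_{\mathcal M}$. Taking $\lambda=\widehat R_j$ proves (a).

Part (b) is trivial if $\mathcal M$ is empty. Otherwise, let $\sigma_-^2$ and $\sigma_+^2$ be the smallest and largest error variances on $\mathcal M$. The nonnegative vector $x=S^{-1}\mathbf 1$ satisfies $x_j=1+\sum_{l\in\mathcal M}B_{jl}x_l$. Hence $x_j\le1/(1-\rho_{\mathcal M})$ on $\mathcal M$. Since $p^+$ is supported on $\mathcal M$,

$$\sum_jz_j=p^\top x\le\|p^+\|_1/(1-\rho_{\mathcal M}).$$

Every node satisfies $b_j\le z_j+(1+\delta)(1+\theta\rho_{\mathcal M})\lambda/\sigma_-^2$. For portal nodes this follows from (2.7). For the others it follows from $z_j\ge0$ and $b_j=1/N\le\lambda/\kappa$. Summing over a best seed set, and using $z\ge0$ again,

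$$\Gamma_k^*\le\frac{\|p^+\|_1}{1-\rho_{\mathcal M}}+\frac{(1+\delta)(1+\theta\rho_{\mathcal M})k\lambda}{\sigma_-^2}. \tag{A.3}$$

Let $R$ be the $k$th largest of the $\widehat R_j$. Choose $\lambda$ as the smallest grid value with $\lambda>R$ and $\lambda\ge\lambda_0$. Every node with $p_j>0$ has $\widehat R_j>R$, and so belongs to $\widehat{\mathcal A}_k$.

If $R\ge\lambda_0$, then $\lambda=(1+\delta)R$. Apply (A.2) to the nodes with $p_j>0$, and part (a) to the other members of $\widehat{\mathcal A}_k$. This gives

$$\Gamma(\widehat{\mathcal A}_k)\ge\|p^+\|_1+\frac{(1-\delta)(1-\rho_{\mathcal M})k\lambda}{(1+\delta)\sigma_+^2}\ge\frac{1-\delta}{(1+\delta)^2}\cdot\frac{\nu_{\mathcal M}(1-\rho_{\mathcal M})}{1+\theta\rho_{\mathcal M}}\,\Gamma_k^*,$$

by a termwise comparison with (A.3). Moreover $(1-\delta)/(1+\delta)^2\ge1-3\delta$.

If $R<\lambda_0$, then $\lambda\le(1+\delta)\lambda_0$. By (A.2) and (A.3),

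$$\Gamma(\widehat{\mathcal A}_k)\ge\|p^+\|_1\ge(1-\rho_{\mathcal M})\Gamma_k^*-2(1+\delta)^2k\lambda_0,$$

and $2(1+\delta)^2\le4$. In both cases (2.8) holds. $\square$

### A.4. Proof of Theorem 2

**Lemma 2.** *Let $\rho\in(0,1)$, $\nu\in(0,1]$ and $\delta>0$. There are integers $n,q$, a probability vector $w\in\mathbb R^n$, a diagonal matrix $V_0$ with entries in $[\nu,1]$, and nonnegative $n\times n$ matrices $B^1,\dots,B^q$ with zero diagonals and row sums at most $\rho$, such that:*

*(i) $(I-B^a)^\top V_0^{-1}(I-B^a)$ does not depend on $a$;*

*(ii) the vectors $\beta^a=(I-B^a)^{-\top}w$ satisfy*

$$\bar\beta:=\max_j\frac1q\sum_a\beta_j^a\ <\ \{\phi(\rho,\nu)+\delta\}\,\beta^*,\qquad\text{where }\beta^*:=\min_a\max_j\beta_j^a.$$

Here the superscript $a$ is an index.

*Proof. Step 1 (A construction with loops).* Fix $\rho_0\in(0,\rho)$ with $\phi(\rho_0,\nu)<\phi(\rho,\nu)+\delta/2$, and fix $q>2/\delta$. Take $m$ *ordinary* nodes with variance $1$ and $q$ *candidates* with variance $\nu$. We will let $m\to\infty$. Put

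$$A=1-\rho_0,\qquad t=\rho_0/\sqrt{\nu m},\qquad A'=(A^2+t^2)^{1/2}.$$

For each candidate $a$, define $B_0^a$ by the following nonzero entries.

- An ordinary node gives weight $(1-A')/m$ to each ordinary node, including itself, and weight $\rho_0/(\nu mA')$ to candidate $a$.
- A candidate other than $a$ gives weight $\rho_0/m$ to each ordinary node.
- Candidate $a$ gives weight $1-A/A'$ to itself.

For large $m$ the entries are nonnegative, the row sums are at most $\rho_0+o(1)$, and the diagonal entries are $o(1)$.

For a vector $y$, let $x$ be $m^{-1/2}$ times the sum of its ordinary coordinates. Let $y^\perp$ be the vector of their deviations from their mean. The quadratic form of the matrix in (i), with $B_0^a$ in place of $B^a$, is

$$\|y^\perp\|^2+\Big(A'x-\frac{ty_a}{\sqrt\nu A'}\Big)^2+\frac{A^2y_a^2}{\nu A'^2}+\sum_{l\ne a}\Big(\frac{y_l}{\sqrt\nu}-tx\Big)^2,$$

where $l$ runs over the candidates. The two middle terms add up to $A^2x^2+(y_a/\sqrt\nu-tx)^2$. So the form does not depend on $a$.

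Take $w$ equal to $A$ on ordinary nodes and $1$ on candidates; normalizing it does not affect (ii). The equation $\beta=w+(B_0^a)^\top\beta$ gives $\beta_l=1$ for candidates $l\ne a$. The common value on the ordinary nodes and the value at $a$ are

$$\beta_{\rm o}=\frac{A+(q-1)\rho_0/m}{A'}\to1,\qquad\beta_a=\frac{A'}A\Big(1+\frac{\rho_0\beta_{\rm o}}{\nu A'}\Big)\to\frac1{\phi(\rho_0,\nu)}.$$

Thus $\limsup\bar\beta/\beta^*\le\phi(\rho_0,\nu)+1/q$, and (ii) holds for large $m$.

*Step 2 (Removing the loops).* Put $s=(\rho-\rho_0)/2$ and $B_1^a=sI+(1-s)B_0^a$. This multiplies $I-B_0^a$ by $1-s$, so (i) and (ii) are preserved. For large $m$ the row sums are at most $\rho$, and the diagonal entries $s_j$ of $B_1^a$ lie in $[s,s+o(1)]$.

Replace each node $j$ by three nodes with the same variance and with weights $w_j/3$. Replace an off-diagonal entry of $B_1^a$ by that entry times the $3\times3$ block $\mathbf 1\mathbf 1^\top/3$. Replace $s_j$ by $x_jP+y_jP^\top$, where $P$ is a cyclic permutation matrix of order three and

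$$x_j+y_j=s_j,\qquad\tfrac34(x_j-y_j)^2=1+s+s^2-(1+s_j/2)^2.$$

For large $m$ the right side lies in $[0,3s^2/4]$. Hence $|x_j-y_j|\le s\le s_j$, and $x_j,y_j\ge0$. The resulting matrix $B^a$ has zero diagonal and unchanged row sums.

On vectors that are constant on triples, $B^a$ and its transpose act as $B_1^a$ and its transpose. On the plane of zero-sum vectors supported on triple $j$, the matrix $I-B^a$ is a rotation times a scalar whose square is

$$(1+s_j/2)^2+\tfrac34(x_j-y_j)^2=1+s+s^2.$$

These subspaces are orthogonal, span the whole space, and are invariant under $B^a$ and $V_0$. So (i) holds. Each $\beta_j^a$ is divided equally within its triple, so (ii) holds as well. $\square$

*Proof of (a).* Take $k$ disjoint copies of the system $(B^a,V_0)$, all with the same $a$, and call their $kn$ nodes the *core*. Each remaining node has unit variance, has no effect on any node, and receives the effect $\rho w_j/k$ from every copy of node $j$. Set $\alpha=0$. This model is in $\mathcal P(\rho,\nu)$, with $d_j=\rho$ on the core and $d_j=0$ elsewhere. Its matrix $W$ can be made row-stochastic by assigning unused weight to a node outside the core.

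By Lemma 2(i), the distribution of the responses does not depend on $a$, and so neither does that of $\widehat{\mathcal A}$. By (2.2), $kb_j=\rho\beta_j^a+O(k/N)$ on the core and $kb_j=k/N$ elsewhere. Averaging over $a$ gives

$$\frac1q\sum_aE_a\Gamma(\widehat{\mathcal A})\le\rho\bar\beta+O(k/N),$$

while $\Gamma_k^*\ge\rho\beta^*-O(k/N)$ for each $a$. The inequality in Lemma 2(ii) is strict, so (a) follows when $k/N$ is small enough.

*Proof of (b).* Apply Lemma 2 with $\rho^2$ in place of $\rho$, and take $k$ copies of its $n$ nodes as the core. Let $g=\lfloor\eta N\rfloor$ for a small $\eta>0$. For each ordered pair $(i,j)$ within a copy, add $g$ *relay* nodes, which follow only $j$ and are followed only by $i$. A core node follows its $ng$ relays and nobody else. Each remaining node follows one core node, and these nodes are allocated in the proportions $w_j/k$, up to rounding. The network does not depend on $a$.

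In model $a$, the influential power is $\rho$ on the core, $nB_{ij}^a/\rho$ on the relays of $(i,j)$, and zero elsewhere. All row sums are then at most $\rho$. Set $\alpha=0$, and use the variances $V_0$ on the core and unit variances elsewhere. Within each copy, eliminating the relays gives

$$Y_{it}=\sum_jB_{ij}^aY_{jt}+\varepsilon_{it}+\rho^{-1}\sum_jB_{ij}^a\bar\varepsilon_{ij,t}, \tag{A.4}$$

where $\bar\varepsilon_{ij,t}$ is the mean error of the $g$ relays of $(i,j)$.

The data are equivalent to the core responses together with the errors of all other nodes, by a transformation that does not depend on $a$. Let $P_a$ be their law. Let $P_0$ be the law obtained by deleting the last term of (A.4). By Lemma 2(i), $P_0$ does not depend on $a$. Conditionally on the errors outside the core, the deleted term is a mean shift. So the Kullback–Leibler divergence is

$$\mathrm{KL}(P_a\|P_0)=\frac{Tk}2\sum_{i,j}\frac{(B_{ij}^a)^2}{\sigma_i^2\rho^2g}\le\frac{Tkn}{2\nu g}.$$

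By Pinsker's inequality and $0\le\Gamma\le1/(1-\rho)$, replacing $P_a$ by $P_0$ changes $E\,\Gamma(\widehat{\mathcal A})$ by $O\{(T/g)^{1/2}\}$.

Let $f_j$ be the number of followers of core node $j$. Apart from the errors outside the core, the average response is a combination of the core responses with coefficients

$$(1+\rho f_j)/N=\rho w_j/k+O(\eta+1/N).$$

By (A.4), $kb_j=\rho\beta_j^a+O(\eta+1/N)$ on the core, and $b_j=O(1/g)$ elsewhere. The two bounds in the proof of (a) therefore hold with error $O\{\eta+1/g+(T/g)^{1/2}\}$ in place of $O(k/N)$. The implied constants do not depend on $\eta$, $N$ or $T$. Choose $\eta$ small, then $c$ small relative to $\eta$, and then $N$ large. $\square$

### A.5. Proof of Theorem 3

We use the second moment method for regression with Gaussian design; see Verzelen and Villers (2010). Geometrically decaying weights let the weaker portal nodes mask the stronger ones. A similar device appears in the sparse recovery bounds of Do Ba et al. (2010).

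Put

$$m=\lceil20T/\log N\rceil,\qquad n=\lceil m\log N\rceil,\qquad q=\lfloor N/(2n)\rfloor.$$

Then $k\le m\le21T/\log N$, $n\le22T$ and $n/q=O(N^{-1/3})$.

Take $n$ blocks of $q$ candidates, numbered $0,\dots,n-1$. The other $M\ge N/2$ nodes form the *audience*, and each of them follows all candidates. Each candidate follows one audience member. Define

$$\omega_i=\frac{\rho}{2m}e^{-i/m},\quad i\ge0,\qquad\text{so that}\qquad\sum_{i\ge0}\omega_i\le\rho.$$

Independently in each block $i$, choose one candidate uniformly at random and give it the influential power $nq\omega_i$. All other powers and all fixed effects are zero, and the errors are standard normal. Let $\beta\in\mathbb R^{nq}$ equal $\omega_i$ at the chosen node of block $i$ and zero elsewhere. Every such model is in $\mathcal P(\rho,1)$ and has $\rho_{\mathcal M}=0$. A candidate has total influence $1/N+M\beta_j/N$. Hence

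$$\Gamma_k^*\ge\frac{k\omega_0}{2e}\ge\frac{\rho k\log N}{230T},\qquad\Gamma(\widehat{\mathcal A})\le\frac kN+\sum_{j\in\widehat{\mathcal A}}\beta_j, \tag{A.5}$$

where $\beta_j=0$ on the audience.

The candidates' responses $X_t$ are standard normal. Given $X_t$, the audience mean $U_t$ is $N(\beta^\top X_t,1/M)$. The deviations of the audience from its mean are independent of $(\beta,X_t,U_t)$, and can be treated as randomization of the rule. The variance $\varsigma^2=1/M+\sum_{i<n}\omega_i^2$ of $U_t$ does not depend on the draw.

Let $P_0$ make $(X_t,U_t/\varsigma)$ standard normal, and let $L_\beta$ be the likelihood ratio of the $T$ periods with respect to $P_0$. Under $\beta$, this vector has covariance $I+K_\beta$, where

$$K_\beta=\frac1\varsigma\begin{pmatrix}0&\beta\\ \beta^\top&0\end{pmatrix},\qquad\|K_\beta\|<1.$$

A Gaussian integral gives

$$E_0(L_\beta L_{\beta'})=\det(I-K_\beta K_{\beta'})^{-T/2}=(1-\beta^\top\beta'/\varsigma^2)^{-T}.$$

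Let $\beta'$ be an independent draw. The number $H$ of blocks in which it agrees with $\beta$ is binomial with parameters $n$ and $1/q$. We have $\sum_{i\ge n}\omega_i^2\le e^{-2n/m}\le1/M$, and so

$$\sum_{i=n}^{n+H-1}\omega_i^2=(1-e^{-2H/m})\sum_{i\ge n}\omega_i^2\le\frac{1-e^{-2H/m}}M.$$

Since the weights decrease, it follows that

$$\varsigma^2-\beta^\top\beta'\ge\frac1M+\sum_{i=H}^{n-1}\omega_i^2\ge\frac{e^{-2H/m}}M+\sum_{i=H}^{n+H-1}\omega_i^2=e^{-2H/m}\varsigma^2.$$

Thus $E_0(L_\beta L_{\beta'})\le y^H$, where $y=e^{2T/m}\le N^{1/10}$.

Let $f$ be the average of $\beta L_\beta$ over the draw of $\beta$. Using $0\le\beta^\top\beta'\le\omega_0^2H$,

$$E_0\|f\|^2\le\omega_0^2E(Hy^H)\le\omega_0^2\,\frac{ny}q\,e^{ny/q}=O(\omega_0^2N^{-7/30}).$$

Averaged over the draw, the expectation of $\sum_{j\in\widehat{\mathcal A}}\beta_j$ equals

$$E_0\sum_{j\in\widehat{\mathcal A}}f_j\le\big(kE_0\|f\|^2\big)^{1/2}=O(k\omega_0N^{-7/60}).$$

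By (A.5), some draw has $E\,\Gamma(\widehat{\mathcal A})/\Gamma_k^*=O(m/N+N^{-7/60})$. This is at most $N^{-1/10}$ for large $N$. $\square$

### A.6. Proof of Corollary 1

Suppose that $Tg/(k\log N)\to\infty$. Then $T/\log N\to\infty$ and $k(\log N/T+1/N)=o(g)$. Theorem 1, with $\theta=\delta$ arbitrarily small, gives $\liminf\mathfrak R\ge1-\rho$. Since $g\to0$ and $k\le N^{1/4}$ eventually, Theorem 2(a) gives $\limsup\mathfrak R\le1-\rho$.

Suppose instead that $Tg/(k\log N)\to0$. Put $T'=\lfloor\rho k\log N/(230g)\rfloor$. For large $N$ we have $T\le T'$ and $k\log N\le T'\le N^{1/3}$. A rule that uses $T$ periods is also a rule for $T'$ periods. Theorem 3 with $T'$ periods supplies a model with $\Gamma_k^*\ge g$, and gives $\mathfrak R\le N^{-1/10}$. $\square$
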